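\documentclass[a4paper]{article}

\usepackage{fullpage}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\EXPSPACE}{\textsc{ExpSpace}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Obs}{\mathsf{Obs}}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\el}{\mathsf{EL}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\rd}{\mathsf{read}}
\newcommand{\dr}{\mathsf{drain}}

\begin{document}

\title{Partial-Observation Energy Parity Games are \EXPSPACE-complete\\
with Two States per Observation and Undecidable with Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

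\begin{abstract}
We consider games on weighted automata in which Eve, who only sees a class of
states containing the current one, must keep her energy non-negative and satisfy
an observable parity condition. Whether some initial credit lets her do so is
known to be undecidable. We determine how much uncertainty this takes. If every
observation has at most two states, the unknown and fixed initial credit
problems are \EXPSPACE-complete for binary weights, and so is the mean-payoff
threshold problem for finite-memory strategies. With three states per
observation all of them are undecidable. As a by-product, the threshold problem
for min-plus automata, over an alphabet that is part of the input, is
undecidable with three states and decidable with two.
\end{abstract}

\section{Introduction}
In an energy game, Eve and Adam build an infinite path in a finite weighted
automaton. She picks letters, he picks transitions, and she has to keep her
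initial credit plus the accumulated weight from becoming
negative~\cite{bflms08}. Adding a parity condition gives energy parity
games~\cite{cd12}, which model a controller that must meet a specification
without exhausting a resource. A controller with imprecise sensors is modelled
by partial observation: the states are partitioned into observations, and Eve
is only told which observation the play is in.

Degorre, Doyen, Gentilini, Raskin, and Toru\'nczyk~\cite{ddgrt10} showed that
partial-observation energy games can be solved when the initial credit is given,
and P\'erez~\cite{perez17} proved that this problem is Ackermann-complete. The
other basic questions are undecidable. One cannot tell whether some initial
credit suffices, nor whether a finite-memory strategy can guarantee a given mean
payoff~\cite{ddgrt10,hppr18}. Decidability has been recovered when Eve sees the
weights~\cite{ddgrt10}, and when one of the players wins an auxiliary
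cycle-forming game~\cite{hppr18}.

Here we restrict the precision of the sensors and nothing else. The
\emph{width} of a game is the size of its largest observation. Width one is full
observation. At width two, one bit of the state is hidden, but Adam can change
this bit in every round, and Eve's uncertainty about her energy level can grow
without bound. The reductions in~\cite{ddgrt10,perez17} hide a whole family of
gadgets in one observation. They do not say at which width the problems become
undecidable.

\paragraph*{Contributions}
We locate this boundary and give the exact complexity just below it. Throughout,
weights are written in binary and priorities are observable.

At width two, the unknown and fixed initial credit problems for energy parity
games are \EXPSPACE-complete, and so are the strict and non-strict mean-payoff
threshold problems for finite-memory strategies (Theorems~\ref{thm:upper}
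and~\ref{thm:hard}). The main step is to show that, if the credit is hers to
choose, Eve never needs to track a difference of more than doubly exponential
size between the energy levels of the two states she considers possible.

At width three all these problems are undecidable (Theorem~\ref{thm:undec}). For
the unknown initial credit and mean-payoff problems, no parity condition is
needed, and the whole game consists of three indistinguishable states and an
initial state. For the fixed initial credit problem a B\"uchi condition is
enough. We do not treat mean-payoff objectives for infinite-memory strategies.

The same construction sharpens Krob's undecidability theorem for min-plus
automata~\cite{krob94}. Daviaud, Guillon, and Merlet~\cite{dgm17} proved that
theorem for $553$ states and derived the undecidability of threshold questions
for the tropical joint spectral radius. Daviaud and Ryzhikov~\cite{dr23} proved
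it for cost register automata with three registers and an additional finite
control. We show that, over arbitrary finite alphabets, three states and
$3\times3$ matrices suffice, and that two do not (Corollary~\ref{cor:matrices}).

\paragraph*{Related work}
A game of width two can be viewed as an energy game on a one-counter automaton.
Abdulla et al.~\cite{aahmkt14} solve such games for a fixed credit and without a
parity condition. Our Sections~\ref{sec:linear} and~\ref{sec:periodic} follow the
plan of the belt theorem for simulation between one-counter nets~\cite{jms99},
and the idea of selecting slopes by auxiliary games comes from~\cite{hlmt16}. Our
auxiliary games are two-dimensional energy parity games, for which we rely
on~\cite{crr14}. In the lower bounds, making Eve repeat a simulation in which
cheating costs energy is the method of~\cite{ddgrt10,perez17}. Storing counters
in prime powers and control states in residues goes back to
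Minsky~\cite{minsky67} and Conway~\cite{conway72}.

\section{Preliminaries}
\paragraph*{Games}
A \emph{game} is a tuple $G=(Q,q_0,\Sigma,\Delta,w,\Obs,\pr)$. Here $Q$ is a
finite set of states, $q_0\in Q$ is initial, $\Sigma$ is a finite set of actions,
and $\Delta\subseteq Q\times\Sigma\times Q$ contains a transition for every state
and action. The function $w:\Delta\to\Z$ gives weights, $\Obs$ is a partition of
$Q$ into \emph{observations}, and $\pr:\Obs\to\N$ gives priorities. The
\emph{width} of $G$ is $\max_{o\in\Obs}|o|$.

\paragraph*{Plays and objectives}
A \emph{play} is a sequence $q_0a_0q_1a_1\dots$ with
$(q_i,a_i,q_{i+1})\in\Delta$ for all $i$. Its \emph{energy level} after $n$ rounds
is $\el_n=\sum_{i<n}w(q_i,a_i,q_{i+1})$, and its \emph{mean payoff} is
$\liminf_n \el_n/n$. It satisfies the \emph{parity condition} if the largest
priority seen infinitely often is even. It is \emph{winning with credit}
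$c_0\in\N$ if it satisfies the parity condition and $c_0+\el_n\ge0$ for all $n$.
We call $G$ an \emph{energy game} if all priorities are $2$, and an \emph{energy
B\"uchi game} if they lie in $\{1,2\}$.

\paragraph*{Strategies}
A \emph{strategy} for Eve maps the sequence of observations and actions so far to
an action. It has \emph{finite memory} if a finite automaton computes it. It is
winning with credit $c_0$ if all plays consistent with it are.

\begin{problem}[Unknown initial credit]\label{prob:unknown}
Given $G$, decide whether Eve has a winning strategy with some credit.
\end{problem}

\begin{problem}[Fixed initial credit]\label{prob:fixed}
Given $G$ and $c_0$, decide whether Eve has a winning strategy with credit $c_0$.
\end{problem}

\begin{problem}[Finite-memory mean payoff]\label{prob:mp}
Given $G$, $\nu\in\mathbb{Q}$, and ${\triangleright}\in\{\ge,>\}$, decide whether
Eve has a finite-memory strategy all of whose plays have mean payoff
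$\triangleright\,\nu$. Priorities are ignored here.
\end{problem}

By shifting and scaling the weights we may assume $\nu=0$. A finite-memory
strategy ensures mean payoff $\triangleright\,0$ exactly when every reachable cycle
in its product with $G$ has weight $\triangleright\,0$. In particular, it ensures
mean payoff $\ge0$ exactly when it wins the energy game with some credit.

The first of the following two reductions adapts a restart construction
from~\cite{bflms08}.

\begin{lemma}\label{lem:reductions}
There are polynomial-time, width-preserving reductions (i) from
Problem~\ref{prob:fixed} to Problem~\ref{prob:unknown}, and (ii) from
Problem~\ref{prob:unknown} for energy games to Problem~\ref{prob:fixed} for energy
B\"uchi games.
\end{lemma}
\begin{proof}
(i) Add a state $r$, alone in its observation, whose priority is even and larger
than all others. On every action Adam may move from any old state to $r$ with
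weight $0$, and $r$ leads to $q_0$ with weight $c_0$. If Eve wins $G$ with credit
$c_0$, she wins the new game by restarting her strategy after each visit to $r$.

Conversely, suppose she loses $G$ with credit $c_0$, and take a strategy that
ensures the parity condition in the new game. At the start, and after each visit
to $r$, it induces a strategy in $G$ which ensures the parity condition. That
strategy must allow a prefix of weight at most $-c_0-1$. Adam follows this prefix
and returns through $r$, for a total weight of at most $-1$. Repeating this
exhausts every credit.

(ii) Add a new initial state, alone in its observation, with priority $1$. There
Eve chooses between a loop of weight $1$ and a transition of weight $0$ to $q_0$.
Set $c_0=0$.
\end{proof}

\paragraph*{Arenas}
We will also use games with full observation. An \emph{arena} has a set of
vertices. Each vertex has a non-empty finite set of actions, each action has a
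non-empty finite set of edges, and each edge has a target vertex and a priority.
In every round Eve picks an action of the current vertex and Adam picks one of
its edges. A \emph{positional} strategy for Adam fixes one edge for each action of
each vertex. The priority of a non-empty finite walk is the largest priority on
it, and the walk is \emph{even} if its priority is even.

\begin{lemma}[From~\cite{crr14}]\label{lem:crr}
Consider a finite arena with edge weights in $\Z^d$, where $d\in\{1,2\}$. Let $n$
bound the number of edges and the absolute values of the weights. At every vertex
$v$, one of the following holds.
\begin{itemize}
\item[(E)] Eve has a finite-memory strategy from $v$ whose plays satisfy the
parity condition and have no infix of weight below $-2^{\mathrm{poly}(n)}$ in any
coordinate.
\item[(A)] Adam has a positional strategy under which no even closed walk
reachable from $v$ has non-negative weight in all coordinates.
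\end{itemize}
\end{lemma}

In the terms of~\cite{crr14}, (A) says that Adam has a memoryless strategy winning
against every credit. The strategy in (E) is given by an even-parity self-covering
tree of exponential depth. It walks down the tree and only jumps back to ancestors
with smaller or equal sums, so an infix loses at most $2n$ times the depth. The
two cases exclude each other by the next observation.

\begin{lemma}\label{lem:dickson}
Let $v_0v_1\dots$ be a path in a finite arena that satisfies the parity condition,
and let $z_0,z_1,\ldots\in\Z^d$ be bounded from below. There are $t<t'$ such that
$v_t=v_{t'}$, $z_t\le z_{t'}$, and the walk from time $t$ to time $t'$ is even.
\end{lemma}
\begin{proof}
Fix an edge of largest priority among those taken infinitely often. Apply Dickson's
Lemma to the times at which it is taken after the last occurrence of a larger
priority.
\end{proof}

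\section{Upper bound}
At width two, what Eve knows about her energy is a vector of two numbers, and
each round applies a min-plus matrix to it. We will show that the difference
between these numbers can be capped at a doubly exponential value without changing
the winner. To do so, we assume that Adam wins the capped game, show that he can
play periodically on a long range of differences, and extend this behaviour to all
differences. We then solve the capped game in exponential space.

\subsection{Reduction to matrix games}
For $z\in\Z^2$, let $\lo(z)$ and $\hi(z)$ be its smaller and larger coordinate, and
let $\gap(z)=\hi(z)-\lo(z)$. For $t\in\Z$ we write $z+t$ for $(z_1+t,z_2+t)$.

\paragraph*{Matrix games}
A \emph{matrix game} $\calA$ is a finite arena in which each edge $e$ carries a
$2\times2$ matrix $M$ over $\Z\cup\{\infty\}$ with a finite entry in each row. A
\emph{configuration} is a pair $(v,z)$ of a vertex and a vector in $\Z^2$. Taking
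$e$ replaces $z$ by $T_e(z)$, where
\[
T_e(z)_i=\min\{M_{i1}+z_1,\;M_{i2}+z_2\}.
\]
These maps are monotone and satisfy $T_e(z+t)=T_e(z)+t$. We require every vertex to
have two special actions, called \emph{leaks}, one for each coordinate. A leak has
a single edge, a loop of priority $1$ that subtracts $1$ from its coordinate. All
other edges have priority at least $2$.

Eve \emph{wins the vertex} $v$ if, for some $z$, she has a strategy from $(v,z)$
whose plays satisfy the parity condition and keep $\lo\ge0$. By monotonicity one
can always take $z_1=z_2$.

\begin{lemma}\label{lem:beliefs}
From a game $G$ of width at most two one can compute, in polynomial time, a matrix
game and a vertex that Eve wins if and only if she wins $G$ with some credit.
\end{lemma}
\begin{proof}
This is the belief construction of~\cite{ddgrt10}. The vertices are pairs
$(p_1,p_2)$ of possibly equal states from one observation, and we start in
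$(q_0,q_0)$. For $a\in\Sigma$ there is one edge for each observation $o$ containing
an $a$-successor of $p_1$ or $p_2$. List these successors as $(r_1,r_2)$, with
$r_1=r_2$ if there is only one. The edge leads to $(r_1,r_2)$, has priority
$\pr(o)+2$, and has entries $M_{ij}=w(p_j,a,r_i)$, with $\infty$ for missing
transitions.

Starting from $(c_0,c_0)$, the coordinate $z_i$ at vertex $(p_1,p_2)$ is $c_0$ plus
the least energy level of a prefix that ends in $p_i$ and matches the actions and
observations so far. By K\"onig's Lemma, every infinite path is matched by a play.
Hence winning strategies correspond to each other.

Adding leaks does not help Eve. A winning strategy never leaks forever, so she can
simulate its leaks in her memory. The true vector then stays above the simulated
one.
\end{proof}

From now on, fix a matrix game $\calA$ with vertex set $V$. Let $N\ge2$ bound its
number of edges and the absolute values of its finite entries. Because of the
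leaks, $2|V|\le N$. Both coordinates of $T_e(z)$ lie between $\lo(z)-N$ and
$\hi(z)+N$.

\paragraph*{Shifts and collapses}
The \emph{type} of a configuration with non-zero gap consists of its vertex and the
index of its larger coordinate. There are at most $N$ types. A configuration is
\emph{far} if its gap exceeds $2N$. At a far configuration, a row with two finite
entries attains its minimum at the smaller coordinate. An edge therefore acts on
all far configurations of a given type in the same one of three ways.
\begin{itemize}
\item A \emph{shift by $(x,y)$} adds $x$ to $\hi$ and $y$ to $\lo$, where
$|x|,|y|\le N$, and leads to a fixed type.
\item A \emph{low collapse} yields $b+\lo(z)$ for a fixed $b\in[-N,N]^2$.
\item A \emph{high collapse} yields $b+\hi(z)$ for a fixed $b\in[-N,N]^2$.
\end{itemize}

\paragraph*{Nodes}
The \emph{node} of $(v,z)$ is $(v,z_1-z_2)$. A node of gap $\delta>0$ and type $u$
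is also written $(u,\delta)$. The nodes form an infinite arena whose edges we call
\emph{arcs}. The arc induced by $e$ has the priority of $e$ and the weight
$\lo(T_e(z))-\lo(z)$. Let $I_k$ be the set of nodes whose gap is at most $2N$ or
differs from $k$ by at most $2N$. Every arc that leaves a node of gap $k$ ends in
$I_k$.

\paragraph*{Caps}
For $B\ge1$, the \emph{capped game} $\calA_B$ is played on configurations of gap at
most $B$. Whenever a move produces a larger gap, the larger coordinate is lowered
to $\lo+B$. The moves are still monotone and commute with adding constants. The
nodes of $\calA_B$ form a finite arena with weights in $\Z$. By
Lemmas~\ref{lem:crr} and~\ref{lem:dickson}, Eve wins $v$ in $\calA_B$ if and only
if (A) fails at the node $(v,0)$.

\begin{proposition}\label{pro:cap}
There is an absolute constant $c$ with the following property. Let
$g(P)=(P+2)^{N^c}$, and let $B=g^{|V|}(0)$ be the $|V|$-th iterate of $g$ at $0$.
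Then Eve wins the same vertices in $\calA$ and in $\calA_B$.
\end{proposition}

Capping only lowers vectors, so a vertex won in $\calA_B$ is won in $\calA$. In the
next three subsections we assume that some vertex is won in $\calA$ but not in
$\calA_B$, and we derive a contradiction.

\paragraph*{Constants}
Let $D=2N^2$. The \emph{slopes} $0=s_0<s_1<\dots<s_m=1$ are the fractions in
$[0,1]$ with denominator at most $D$. We have $m\le D^2$ and $s_1=1/D$, and distinct
slopes differ by at least $1/D^2$. Let $\kappa=2^{\mathrm{poly}(N)}$ be an integer
bounding the loss in (E) for $n=2D^3N$. For $P\in\N$, put
\begin{align*}
C&=P+2N+(m+1)(\kappa+N^2)+1, & \delta_0&=D^2(2C+3N),\\
R&=\delta_0+2N+(2CD+1)^{5N^2}2^{49N^5}, & R_j&=(3D^2)^{m-j}R\quad(0\le j\le m).
\end{align*}
All these numbers are at most $(P+2)^{\mathrm{poly}(N)}$. We choose $c$ so that, for
all $N\ge2$ and all $P$,
\begin{equation}\label{eq:g}
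g(P)\ge D(R_0+C).
\end{equation}

\subsection{A minimal counterexample}
A \emph{subgame} is obtained by deleting vertices, actions, and edges so that what
remains is a non-empty matrix game. To \emph{trim} a game in which Eve wins some
vertex, delete the vertices she does not win and all actions with an edge to such a
vertex. Winning strategies never use these actions, so she wins every vertex of the
trimmed game.

Trimming only restricts Eve. Hence $\calA$ has a subgame in which she wins every
vertex without the cap, but not every vertex with the cap $B$. Replace $\calA$ by
such a subgame with as few edges as possible, keeping $N$ and $B$ unchanged.

\begin{lemma}\label{lem:minimal}
There is a node of $\calA_B$ from which Adam can ensure both that $\lo$ never
exceeds its initial value, and that the play violates the parity condition or has
$\lo$ unbounded from below.
\end{lemma}
\begin{proof}
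Take a node where (A) holds, with strategy $\sigma$. Let $K$ be a bottom strongly
connected component of the graph of nodes reachable under $\sigma$. Every even
closed walk in $K$ has negative weight. Because of the leaks,
$K=V'\times[-B,B]$ for some set $V'$ of vertices. Keep the vertices in $V'$, all
their actions, and the edges that $\sigma$ uses in $K$. This only restricts Adam,
so Eve still wins every vertex without the cap, while $\sigma$ defeats her with the
cap. By minimality, $K$ contains all nodes and uses all edges of $\calA$.

Let $p$ be the largest priority. We have $p\ge2$ since Eve wins without the cap.
Suppose that $p$ is odd, and delete every action that has an edge of priority $p$.
Eve wins some vertex of the remaining uncapped game. Otherwise, every prefix
consistent with a winning strategy of hers in $\calA$ could be extended until she
plays a deleted action, and Adam could make $p$ occur infinitely often. Trimming now
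gives a smaller subgame in which she wins every vertex. Only Eve has been
restricted, so $\sigma$ still defeats her with the cap. This contradicts minimality.

Thus $p$ is even. Then $K$ has no cycle of positive weight, since many copies of it,
joined to a closed walk through priority $p$, would form an even closed walk of
non-negative weight. So $K$ has a possibly empty walk of maximum weight. From its
last node, all walks in $K$ have weight at most $0$. This is the first property, and
Lemma~\ref{lem:dickson} gives the second.
\end{proof}

\paragraph*{The stopped game}
Let $v_*$ be the vertex of this node. The \emph{stopped game} is played like
$\calA_B$, but Eve wins as soon as $\lo\ge0$ and loses as soon as $\lo<-B$. Infinite
plays are decided by the parity condition. This is a parity game with finitely many
non-terminal configurations. Hence Adam has one positional strategy $\tau$ that wins
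from all configurations Eve does not win~\cite{ej91}.

By monotonicity, the set of configurations she wins is upward closed. Define her
\emph{margin} by
\[
\mu(v,z)=\max\{t\in\Z\mid\text{Eve wins the stopped game from }(v,z-t)\}.
\]
She wins from $(v,z)$ exactly when $\mu(v,z)\ge0$. The margin is monotone in $z$, and
$\mu(v,z+t)=\mu(v,z)+t$. Writing $\mu_0(v)=\mu(v,(0,0))$, we have
$0\le\mu_0(v)\le B$ and
\begin{equation}\label{eq:margin}
\lo(z)+\mu_0(v)\le\mu(v,z)\le\hi(z)+\mu_0(v).
\end{equation}
By Lemma~\ref{lem:minimal}, Eve loses from some $(v_*,z)$ with $\lo(z)=-1$. So
$\mu_0(v_*)=0$.

\paragraph*{Hard and easy vertices}
At most $|V|-1$ of the values $\mu_0(v)$ are positive. Hence one of the $|V|$
intervals $(g^i(0),g^{i+1}(0)]$, for $0\le i<|V|$, contains none of them. Call this
interval $(P,g(P)]$, and use this $P$ in the constants above. Note that $g(P)\le B$.

A vertex is \emph{hard} if $\mu_0(v)\le P$, and \emph{easy} otherwise. Types and
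nodes are hard if their vertex is. The vertex $v_*$ is hard. By~\eqref{eq:margin}, in
the stopped game,
\begin{equation}\label{eq:hardeasy}
\text{Eve wins at an easy vertex if }\lo\ge-g(P),\quad
\text{and loses at a hard vertex if }\hi<-P.
\end{equation}

\subsection{Showing the margin is almost linear}\label{sec:linear}
For $s\in[0,1]$ let
\[
L_s(z)=\lo(z)+s\cdot\gap(z).
\]
This number lies between $\lo(z)$ and $\hi(z)$ and is non-decreasing in $s$. A shift
by $(x,y)$ adds $\ell_s(x,y)=sx+(1-s)y$ to it, and capping can only lower it. We will
assign to every hard type $u$ a slope $s(u)$ such that $L_{s(u)}$ approximates the
margin.

\paragraph*{Level games}
Let $A_0$ be the set of hard types. Given $A_j$ with $j<m$, put
$r_j=\max\{0,s_j-1/(2D^2)\}$. Thus $r_0=0$, and $s_{j-1}<r_j<s_j$ if $j\ge1$.

The arena $\calL_j$ has two-dimensional weights. Its vertices are the types in $A_j$,
a winning sink, and a losing sink. Each sink has a single loop, of even and odd
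priority respectively, and all edges into sinks have weight zero. A type has the
actions and edges of its vertex, treated as follows.
\begin{itemize}
\item Edges to easy vertices and high collapses go to the winning sink.
\item Of the other edges, low collapses and shifts to types outside $A_j$ go to the
losing sink.
\item Any remaining edge is a shift by some $(x,y)$ to a type in $A_j$. It keeps its
priority and gets weight $(\ell_{r_j}(x,y),\ell_{s_{j+1}}(x,y))$.
\end{itemize}
Every type also has a \emph{payment} action. Its single edge is a loop of weight
$(-1,0)$ whose priority is even and larger than all others.

Multiplying each coordinate by an integer of size at most $2D^3$ clears the
denominators. So Lemma~\ref{lem:crr} applies, with loss at most $\kappa$ in (E). Let
$A_{j+1}\subseteq A_j$ be the set of types where (E) holds. Finally, let $s(u)=s_j$
for the largest $j$ with $u\in A_j$.

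\begin{lemma}\label{lem:eve}
Let $C_j=2N+j\kappa$. Eve wins the stopped game from every far configuration whose
type is in $A_j$ and which satisfies $\gap\le R_j$ and $L_{s_j}\ge C_j$.
\end{lemma}
\begin{proof}
We use induction on $j$. For $j=0$ we have $\lo\ge0$. Assume the claim for $j$, and
start from a configuration as in the claim for $j+1$.

Eve follows her strategy from (E) in $\calL_j$, making the payments only in her
memory. She makes finitely many in a row, since no infix loses more than $\kappa$. She
continues for as long as the moves are shifts to far configurations of hard type. If
$j\ge1$, she also stops when the gap exceeds $2D^2R_{j+1}$. Call this part of the play
the \emph{phase}. The losing sink is never entered, so the hard types reached by these
shifts lie in $A_j$. We claim that, initially and after each shift to a hard type in
the phase,
\begin{equation}\label{eq:phase}
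L_{s_{j+1}}\ge C_j,\qquad L_{r_j}\ge C_j-R_{j+1},\qquad\lo\ge-R_0.
\end{equation}

Initially $L_{s_{j+1}}\ge C_j+\kappa$ and $L_{r_j}\ge C_j+\kappa-R_{j+1}$. If $j\ge1$,
the gap stays at most $2D^2R_{j+1}+2N\le R_j\le B$, so the cap never acts. The first two
inequalities then follow from (E), and the third from the first.

If $j=0$, then $L_{r_0}=\lo$ is not affected by the cap, which gives the last two
inequalities. Whenever the cap acts, we obtain $L_{s_1}\ge-R_0+B/D\ge C\ge C_1$
by~\eqref{eq:g}. Until it next acts, $L_{s_1}$ loses at most $\kappa$. This
proves~\eqref{eq:phase}.

In particular, Eve does not lose during the phase. It can end in four ways.
\begin{itemize}
\item An easy vertex is reached. Then $\lo\ge-R_0-N\ge-g(P)$, and she wins
by~\eqref{eq:hardeasy}.
\item A high collapse occurs. Before it $\hi\ge C_j\ge2N$, so after it $\lo\ge0$.
\item A shift makes the gap at most $2N$. Then $\lo\ge C_j-2N\ge0$.
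\item We have $j\ge1$ and the gap exceeds $2D^2R_{j+1}$. Then
$L_{s_j}=L_{r_j}+\gap/(2D^2)\ge C_j$, and she wins by the induction hypothesis.
\end{itemize}

Suppose the phase never ends. With finitely many payments, the play satisfies the
parity condition. With infinitely many, $L_{r_j}$ tends to infinity. Since the gap is
bounded, $\lo$ then reaches $0$.
\end{proof}

\begin{lemma}\label{lem:adam}
Let $C'_j=P+2N+(j+1)N^2$. Eve loses the stopped game from every far configuration whose
type $u$ is hard with $s(u)=s_j$ and which satisfies $L_{s_j}<-C'_j$.
\end{lemma}
\begin{proof}
For $j=m$ this follows from~\eqref{eq:hardeasy}, as $L_1=\hi$. For $j<m$ we use
induction on $j$. Since $u\in A_j\setminus A_{j+1}$, Adam has a strategy from $u$ in
$\calL_j$ as in (A). Under it, the winning sink is unreachable.

Consider a simple cycle of shifts that is reachable under this strategy, with total
shift $(x,y)$. We claim that $\ell_{s_j}(x,y)\le0$. Suppose not. The affine function
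$s\mapsto\ell_s(x,y)=y+s(x-y)$ has $|x-y|\le2N^2=D$, so any zero it has in $[0,1]$ is a
slope. It is positive at $s_j$. Hence it is positive at $r_j$ and non-negative at
$s_{j+1}$. Enough copies of the cycle, followed by one payment, then form an even closed
walk of non-negative weight. This contradicts (A).

Adam follows this strategy for as long as the moves are shifts to far configurations
with types in $A_j$. A sequence of such shifts, followed by one more shift, decomposes
into simple cycles and at most $N$ further edges. So $L_{s_j}$ rises by at most $N^2$,
and after each of these shifts
\[
\lo\le L_{s_j}<-(P+2N+jN^2).
\]
In particular, $\lo$ stays negative. No easy vertex is reached and no high collapse
occurs, so this part of the play can end in three ways.
\begin{itemize}
\item A low collapse occurs. Then $\hi<-P$, and Eve loses by~\eqref{eq:hardeasy}.
\item A shift makes the gap at most $2N$. Again $\hi<-P$.
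\item A shift leads to a far configuration whose type has slope $s_i$ with $i<j$. Then
$L_{s_i}\le L_{s_j}<-C'_{j-1}\le-C'_i$, and she loses by the induction hypothesis.
\end{itemize}

Suppose it goes on forever with $\lo\ge-B$. Then $\hi\ge-B$ as well. As capping only
lowers $\hi$, the partial sums of the shifts $(x,y)$ are bounded from below. If the parity
condition held, Lemma~\ref{lem:dickson} would give an even closed walk in $\calL_j$ with
non-negative total shift, and hence with non-negative weight. This contradicts (A).
\end{proof}

All $C_j$ and $C'_j$ are at most $C-1$. Applying the two Lemmas to the configurations
$(v,z-t)$, for $t\in\Z$, gives the following.

\begin{lemma}\label{lem:belt}
If $(v,z)$ has hard type $u$ and $2N<\gap(z)\le R$, then
$|\mu(v,z)-L_{s(u)}(z)|\le C$.
\end{lemma}

\subsection{A periodic strategy for Adam}\label{sec:periodic}
The number $\varphi=\mu(v,z)-\lo(z)$ depends only on the node of $(v,z)$. The
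\emph{reduced weight} of an arc from $n$ to $n'$ is its weight plus
$\varphi(n')-\varphi(n)$. This is the change in the margin along the arc. An arc is
\emph{tight} if its reduced weight is $0$.

For a hard node $n$ of gap at most $R$, let $\hat n$ be the configuration with node $n$ and
margin $-1$. By~\eqref{eq:margin}, its value of $\lo$ lies between $-1-P-R$ and $-1$. So
$\hat n$ is a non-terminal configuration of the stopped game from which $\tau$ wins. On hard
nodes $n$ of gap at most $R-2N$, let $\sigma$ be the positional strategy that answers each
action as $\tau$ does at $\hat n$. The cap does not affect the arcs leaving these nodes.

\begin{lemma}\label{lem:tight}
Every arc of $\sigma$ ends in a hard node and has reduced weight at most $0$. No closed walk
of tight arcs of $\sigma$ is even.
\end{lemma}
\begin{proof}
The corresponding move from $\hat n$ leads to a configuration that Eve loses, so the margin
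does not increase. That configuration has $\lo\ge-1-P-R-N\ge-g(P)$, so its vertex is hard
by~\eqref{eq:hardeasy}. A tight arc from $n$ to $n'$ takes $\hat n$ to $\hat n'$. An even
closed walk of tight arcs would therefore give a play consistent with $\tau$ that Eve wins.
\end{proof}

For a hard type $u$, define the \emph{offset}
$\psi(u,\delta)=\varphi(u,\delta)-s(u)\delta$. By Lemma~\ref{lem:belt},
$|\psi(u,\delta)|\le C$ whenever $2N<\delta\le R$.

Consider an arc of $\sigma$ leaving $(u,\delta)$, where $\delta_0<\delta\le R-2N$. Define its
\emph{drift} by
\[
\theta=\begin{cases}
s(u')-s(u)&\text{for a shift to type }u',\\
-s(u)&\text{for a low collapse},\\
1-s(u)&\text{for a high collapse}.
\end{cases}
\]
Its reduced weight differs from $\theta\delta$ by at most $2C+3N$. For a shift, this is because
the weight has absolute value at most $N$ and the gap changes by at most $2N$. For a collapse,
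the weight is within $N$ of $0$ or of $\delta$, respectively, and the target satisfies
$0\le\varphi\le P+2N$. A non-zero drift has $|\theta|\delta>2C+3N$. With
Lemma~\ref{lem:tight} we conclude that
\begin{equation}\label{eq:drift}
\theta\le0,\quad\text{and the reduced weight is negative if }\theta<0.
\end{equation}

\paragraph*{Profiles}
For $\delta_0\le k\le R-2N$, the \emph{profile} of $k$ consists of
\begin{itemize}
\item the offsets $\psi(u,k+i)$, for all hard types $u$ and $|i|\le2N$; and
\item the set of triples $(n,p,n')$, with $n,n'\in I_k$, such that some walk of priority $p$
leads from $n$ to $n'$ along tight arcs of $\sigma$ whose sources have gap at most $k$.
\end{itemize}
To compare the profiles of $k$ and $k'$, we identify $I_k$ with $I_{k'}$ by fixing the nodes of
gap at most $2N$ and matching $(u,k+i)$ with $(u,k'+i)$. This makes sense because
$\delta_0>4N$.

There are at most $5N^2$ offsets, each with at most $2CD+1$ possible values. Moreover
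$|I_k|\le7N^2$, and there are at most $N$ priorities. By the choice of $R$, two numbers $k<k'$
have the same profile. Put $h=k'-k$.

We now define $\tilde\sigma$ and $\tilde\varphi$ on all hard nodes of the \emph{uncapped} game.
Up to gap $k'$ they agree with $\sigma$ and $\varphi$. For $k<\delta\le k'$ and $j\ge1$, the
strategy $\tilde\sigma$ chooses the same edges at $(u,\delta+jh)$ as $\sigma$ does at
$(u,\delta)$, and
\[
\tilde\varphi(u,\delta+jh)=\varphi(u,\delta)+jh\,s(u).
\]

\begin{lemma}\label{lem:periodic}
With respect to $\tilde\varphi$, every arc of $\tilde\sigma$ ends in a hard node and has reduced
weight at most $0$. No closed walk of tight arcs of $\tilde\sigma$ is even.
\end{lemma}
\begin{proof}
The offsets around $k$ and $k'$ agree. Hence $\tilde\varphi=\varphi$ up to gap $k'+2N$, and
\[
\tilde\varphi(u,\delta+h)=\tilde\varphi(u,\delta)+h\,s(u)\quad\text{for all }\delta\ge k-2N.
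\]
Arcs whose source has gap at most $k'$ therefore keep their reduced weights. For
$k<\delta\le k'$, an arc leaving $(u,\delta+jh)$ is a copy of an arc of $\sigma$ leaving
$(u,\delta)$, with some drift $\theta$. The copy has the same target vertex, and its reduced
weight is that of the original plus $jh\theta$. By~\eqref{eq:drift}, this is at most $0$, and
the copy is tight exactly when the original is.

Suppose there is an even closed walk of tight arcs, and take one whose largest gap is minimal.
By Lemma~\ref{lem:tight}, this gap exceeds $k'$. Call an arc \emph{outer} if its source has gap
greater than $k'$. Each maximal part of the closed walk without outer arcs begins and ends in
$I_{k'}$. Since the profiles agree, we can replace it by a tight walk of the same priority
between the corresponding nodes of $I_k$, using only sources of gap at most $k$.

Next, replace each outer arc by its copy whose source has gap smaller by $h$. This copy is
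tight. The target of a shift moves down by $h$ and the target of a collapse stays fixed, so the
pieces fit together. We obtain an even closed walk of tight arcs with a smaller largest gap, a
contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:cap}]
Eve wins $v_*$ in $\calA$. Play her winning strategy against $\tilde\sigma$. By
Lemma~\ref{lem:dickson}, the play contains an even walk from some $(v,z)$ to some $(v,z')$ with
$z\le z'$. Append leaks that lead from $z'$ back to $z$. On nodes, this gives an even closed walk
of $\tilde\sigma$ of weight $0$. Its reduced weights sum to $0$ and none is positive, so all its
arcs are tight. This contradicts Lemma~\ref{lem:periodic}.
\end{proof}

\subsection{Solving the capped game}
The capped game is doubly exponentially long, but only exponentially wide. We can therefore sweep
through it in exponential space.

\begin{lemma}\label{lem:sweep}
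Whether Eve wins a vertex $v_0$ of $\calA_B$ can be decided in space polynomial in $N$ and
$\log B$.
\end{lemma}
\begin{proof}
Under any positional strategy of Adam, the leaks make the set of reachable nodes of the form
$V'\times[-B,B]$. So Eve fails to win $v_0$ exactly when there are a set $V'\ni v_0$ and a
positional strategy on $V'\times[-B,B]$ that stays in this set and has no even closed walk of
non-negative weight.

Guess $V'$. Then, for $k=0,\dots,B$, guess the strategy on the nodes of gap $k$ and check that it
stays in $V'$. Maintain a table with one entry for all $n,n'\in I_k$ and each priority $p$. The
entry is the supremum, in $\Z\cup\{\pm\infty\}$, of the weights of walks of priority $p$ from $n$
to $n'$ along the arcs guessed so far. Abort if an entry with $n=n'$ and $p$ even is
non-negative. A forbidden closed walk with largest gap $k$ is detected by stage $k$.

A finite supremum is attained by a walk that never repeats a pair of a node and a largest priority
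so far. Arc weights have absolute value at most $B+N$, so the entries have polynomially many bits.

A walk between nodes of $I_{k+1}$ decomposes into arcs guessed at stage $k+1$ and maximal subwalks
of older arcs. The endpoints of these subwalks lie in $I_k$. Hence the next table is obtained from
the current one and the new arcs by a longest-walk computation in a graph of size polynomial in
$N$, keeping track of the largest priority. Savitch's Theorem removes the non-determinism.
\end{proof}

\begin{theorem}\label{thm:upper}
For games of width at most two, Problems~\ref{prob:unknown}, \ref{prob:fixed},
and~\ref{prob:mp} are in \EXPSPACE.
\end{theorem}
\begin{proof}
In the matrix game of Lemma~\ref{lem:beliefs}, $|V|$ is polynomial and $N$ is at most exponential
in the size of $G$. Since $\log_2(B+2)\le(N^c+1)^{|V|}$, the number $\log B$ is at most
exponential too. Proposition~\ref{pro:cap} and Lemma~\ref{lem:sweep} thus settle
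Problem~\ref{prob:unknown}, and Lemma~\ref{lem:reductions} settles Problem~\ref{prob:fixed}.

If Eve wins $G$ with some credit, then (E) holds in the capped game. She can simulate that finite
game, and her strategy in it, in her memory. So she wins $G$ with some credit and finite memory. It
follows that Problem~\ref{prob:mp} with threshold $\ge0$ is Problem~\ref{prob:unknown} for energy
games.

For the threshold $>0$, let Eve attach a bit $b$ to each action. The bit is subtracted from the
weight, recorded in the next state, and made observable with priority $1+b$. This preserves the
width. If she wins this game with some credit, she does so with finite memory. Every reachable cycle
of the product then has non-negative weight and contains a bit $1$, so its original weight is
positive. Conversely, suppose all reachable cycles of a finite-memory strategy have positive weight.
Then for some $k$ every infix of length $k$ has weight at least $1$, and she wins with some credit by
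setting $b=1$ in every $k$-th round.
\end{proof}

Decidability of Problems~\ref{prob:unknown} and~\ref{prob:fixed} does not depend on the priorities
being observable. For any $\omega$-regular condition on plays, the sequences of actions and
observations all of whose plays satisfy it form an effectively $\omega$-regular set. The product with
a deterministic parity automaton for this set, with the state of the automaton made observable, is an
equivalent game of the same width. We do not claim the \EXPSPACE\ bound in this generality.

\section{Lower bounds}
Call an energy game \emph{good} if Eve has a finite-memory strategy ensuring positive mean payoff, and
\emph{bad} if she loses with every credit. Good games are positive instances of
Problem~\ref{prob:unknown} and of both versions of Problem~\ref{prob:mp} with $\nu=0$. Bad games are
negative instances of all three. Both of our reductions produce a game that is good or bad.

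The \emph{belief} after a sequence of actions and observations is the vector of least energy levels
of matching prefixes, with one coordinate for each possible current state. A game is bad if, against
every strategy, Adam can choose observations that make the beliefs unbounded from below.

\subsection{Guarded moves}
We store counters in the differences between the coordinates of a belief. The following moves test
these differences without destroying them.

A \emph{guarded move} on $\Z^d$ consists of bounds $g_{ij}\in\Z\cup\{\infty\}$ with $g_{ii}=0$, a
translation $t\in\Z^d$ whose coordinates sum to $0$, and a permutation $\pi$ of the coordinates. It
maps $z$ to the vector $z'$ given by
\[
z'_{\pi(i)}=t_i+\min_j\,(z_j+g_{ij}).
\]
To apply it to the belief, we use a transition of weight $t_i+g_{ij}$ from state $j$ to state $\pi(i)$
whenever $g_{ij}$ is finite. The move is \emph{legal} at $z$ if its \emph{guard} holds, that is, if
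$z_i-z_j\le g_{ij}$ for all $i,j$.

\begin{lemma}\label{lem:guard}
A legal move gives $z'_{\pi(i)}=z_i+t_i$ and preserves the sum of the coordinates. An illegal move
decreases this sum by at least $1$.
\end{lemma}
\begin{proof}
We have $\min_j(z_j+g_{ij})\le z_i$, with equality for all $i$ exactly when the guard holds.
\end{proof}

\subsection{Countdown game simulation}
A \emph{countdown game} has a finite set of states, each owned by Eve or Adam, two states $s_I$ and
$s_F$, and rules $(s,k,s')$ with $k\ge1$ written in binary. In a position $(s,n)$ with $n\in\N$, such a
rule is enabled if $k\le n$, and it leads to $(s',n-k)$. The owner of $s$ chooses an enabled rule. Eve
wins if $(s_F,0)$ is reached, and loses if the play gets stuck elsewhere. Deciding whether she wins from
$(s_I,n)$ for some $n$ is \EXPSPACE-complete~\cite{jos23}.

\begin{theorem}\label{thm:hard}
For games of width two, Problems~\ref{prob:unknown}, \ref{prob:fixed}, and~\ref{prob:mp} are
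\EXPSPACE-hard. This holds for Problem~\ref{prob:unknown} on energy games, for Problem~\ref{prob:fixed}
on energy B\"uchi games, and for both versions of Problem~\ref{prob:mp}.
\end{theorem}
\begin{proof}
Fix a countdown game. We build an energy game with singleton observations $\{q_0\}$ and $\{\bot\}$,
where $\bot$ is a sink with loops of weight $-1$. There is a two-state observation $\mathsf{up}$, and a
two-state observation for each countdown state together with the rule, if any, by which it was entered.
A belief $z$ represents the counter value $n=(z_1-z_2)/2$. All moves below use the identity permutation.
\begin{itemize}
\item From $q_0$, every action leads with weight $0$ to both states of $\mathsf{up}$.
\item In $\mathsf{up}$, Eve may translate by $(1,-1)$ and stay, or move to $s_I$ without changing the
belief.
\item At a state she owns, she may choose a rule $(s,k,s')$. The move has guard $n\ge k$ and translation
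$(-k,k)$, and leads to $s'$.
\item At a state Adam owns, she chooses a maximal interval of $\N$ on which the set of enabled rules is
constant and non-empty. Adam chooses one of these rules $(s,k,s')$, which she observes. The guard says
that $n$ lies between the endpoints of the interval, the translation is $(-k,k)$, and the move leads to
$s'$.
\item At $s_F$ she may also play $\#$, which leads from both states to $q_0$ with weight $0$.
\end{itemize}
All other actions lead to $\bot$. The construction takes polynomial time.

An \emph{episode} is the part of a play between two visits to $q_0$. By Lemma~\ref{lem:guard}, an episode
leaves the belief at $q_0$ unchanged if all its moves are legal and $\#$ is played with $n=0$. Otherwise it
lowers the belief by at least $1$. Now double all weights and add $1$ to the transitions from $s_F$ to
$q_0$. Episodes of the first kind then gain $1$, and all others lose at least $1$.

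If Eve wins the countdown game from some $(s_I,n)$, she chooses this $n$ and follows her winning strategy
in every episode. This takes finite memory and the episodes have bounded length. So the game is good.

Otherwise, in each episode Adam follows his winning countdown strategy for as long as all moves have been
legal. Every completed episode then loses energy. If Eve stays in $\mathsf{up}$ forever, $z_2$ tends to
$-\infty$. If she stays among the countdown states forever, $z_1$ tends to $-\infty$. Reaching $\bot$ also
loses. So the game is bad. Lemma~\ref{lem:reductions} gives the claim for Problem~\ref{prob:fixed}.
\end{proof}

\subsection{Minsky machine simulation with three states}\label{sec:minsky}
Three states give two differences, but leave no room for a finite control. We will keep the control state
in the low digits of a difference, and the current operation in the order of the three coordinates.

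\paragraph*{The machine}
Consider a deterministic two-counter machine with states $1,\dots,K$, initial state $s_I$, and final state
$s_F$. In a non-final state it checks which counters are zero. Depending on the outcome, it chooses its
next state and either increments one counter or decrements one non-zero counter. Whether it reaches $s_F$
from zero counters is undecidable~\cite{minsky67}.

Represent counter values $a,b$ at time $t$ by $n=2^a3^b5^t$. The residue $r=n\bmod6$ determines both
zero-checks. So a step from a non-final state has the form
\[
(s,n)\longmapsto\bigl(\mathsf{next}(s,r),\ \rho(s,r)\cdot n\bigr),
\qquad\rho(s,r)\in\{10,\,15,\,5/2,\,5/3\},
\]
where $\rho(s,r)\cdot r$ is an integer. This map is defined for all $n\ge1$. The computation starts in
$(s_I,1)$. We also set $\rho(s_F,r)=\dr$, a new symbol.

\paragraph*{Chambers}
The six strict orderings of three coordinates divide the vectors with distinct coordinates into six
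\emph{chambers}. Name them, in any way, $\rd$, $10$, $15$, $5/2$, $5/3$, and $\dr$. Each chamber designates
a top, a middle, and a bottom coordinate. Relative to it, put
\[
\alpha=(z_{\mathrm{top}}-z_{\mathrm{mid}})/3,\qquad
\beta=(z_{\mathrm{mid}}-z_{\mathrm{bot}})/3.
\]
Bounds on $\alpha$ and $\beta$ are guards. To add integers $x$ and $y$ to $\alpha$ and $\beta$, translate the
top, middle, and bottom coordinates by $(2x+y,\,y-x,\,-x-2y)$, which has sum $0$. A permutation carries a
vector to any other chamber without changing $\alpha$ and $\beta$.

The \emph{code} of $(s,n)$ is the vector of sum $0$ in chamber $\rd$ with $\alpha=1$ and $\beta=Kn+s$. Let
$\iota$ be the code of $(s_I,1)$. Let $f$ be the vector of sum $0$ in chamber $\dr$ with $\alpha=\beta=1$.

\paragraph*{The moves}
Put $H=6K$. The number $\gamma=Kr+s$ runs through $1,\dots,H$ as $(s,r)$ runs through all pairs of a state
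and a residue. We use the guarded moves of Table~\ref{tab:moves}.

\begin{table}[ht]
\centering
\begin{tabular}{cllllc}
\hline
&for each&chamber&guard&added to $(\alpha,\beta)$&new chamber\\
\hline
1&&$\rd$&$\beta\ge H+1$&$(H,\,-H)$&$\rd$\\
2&$s,r$&$\rd$&$\beta=\gamma$; also $\alpha\ge2$ if $r=0$&$(\gamma-1,\,1-\gamma)$&$\rho(s,r)$\\
3&$\rho\ne\dr$&$\rho$&$\alpha\ge H+1$&$(-H,\,\rho H)$&$\rho$\\
4&$s\ne s_F$, $r$&$\rho=\rho(s,r)$&$\alpha=\gamma$&$(1-\gamma,\,\rho Kr+s'-1)$&$\rd$\\
5&&$\dr$&$\alpha\ge2$&$(-1,\,0)$&$\dr$\\
\hline
\end{tabular}
\caption{The moves. Every guard also contains $\alpha\ge1$ and $\beta\ge1$, relative to the chamber of the
move. In row~3, $\rho$ ranges over the four multipliers. In row~4, $s'=\mathsf{next}(s,r)$.}
\label{tab:moves}
\end{table}

\begin{lemma}\label{lem:simulation}
Some sequence of legal moves leads from $\iota$ to $f$ if and only if the machine halts. Along every infinite
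sequence of moves, legal or not and from any vector in $\Z^3$, the least coordinate is unbounded from below.
\end{lemma}
\begin{proof}
A move is legal only in its own chamber, and at most one move is legal at any vector. A legal move ends in
its new chamber, with $\alpha,\beta\ge1$.

Start from the code of $(s,n)$ with $n=6k+r\ge1$, so that $\beta=Hk+\gamma$. Move~1 is applied $k$ times and
is followed by move~2. This leads to chamber $\rho=\rho(s,r)$ with $(\alpha,\beta)=(Hk+\gamma,1)$. If
$s=s_F$, repeating move~5 now leads to $f$. Otherwise move~3 is applied $k$ times and is followed by move~4.
This leads to chamber $\rd$ with $\alpha=1$ and
\[
\beta=\rho Hk+\rho Kr+s'=K\rho n+s'.
\]
That is the code of the next configuration of the machine, which proves the first claim.

For the second claim, infinitely many illegal moves send the sum of the coordinates to $-\infty$. So we may
assume that all moves are legal. None of the moves 1, 3, and~5 can be repeated forever, and no move leaves
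$\dr$. Hence move~4 occurs, and after it $\alpha=1$. Next come some number $k$ of moves~1 and a move~2 for
some $(s,r)$, with $k\ge1$ if $r=0$. Up to adding a constant, the vector after move~4 was therefore the code
of $(s,6k+r)$, with $6k+r\ge1$. From then on the sequence follows the machine without reaching $s_F$, and $n$
grows by a factor of at least $5/3$ in every step. So the differences between the coordinates are unbounded,
while their sum is constant.
\end{proof}

For a finite sequence $u$ of moves, let $z(u)$ be the image of $\iota$, and put
\[
\mathsf{val}(u)=\min_i\,(z(u)_i-f_i).
\]
The coordinates of $f$ sum to $0$ and those of $z(u)$ sum to at most $0$. Thus $\mathsf{val}(u)\le0$, with
equality exactly when $z(u)=f$. In that case all moves of $u$ are legal, by Lemma~\ref{lem:guard}. Hence
\begin{equation}\label{eq:val}
\mathsf{val}(u)=0\text{ for some $u$ if the machine halts, and }
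\mathsf{val}(u)\le-1\text{ for all $u$ otherwise.}
\end{equation}

\begin{theorem}\label{thm:undec}
Problem~\ref{prob:unknown} and both versions of Problem~\ref{prob:mp} are undecidable for energy games with
just two observations $\{q_0\}$ and $\{1,2,3\}$, where no transition enters $q_0$. Problem~\ref{prob:fixed} is
undecidable for energy B\"uchi games of width three.
\end{theorem}
\begin{proof}
The actions are the moves of Table~\ref{tab:moves}, with all weights doubled, and a letter $\#$. On every
action, $q_0$ leads to each state $i$ with weight $2\iota_i$. On $\#$, each state $j\in\{1,2,3\}$ leads to each
state $i$ with weight $2(\iota_i-f_j)+1$.

Eve learns nothing during a play, so a strategy is an infinite word. After its first letter the belief is
$2\iota$. A block $u\#$, where $u$ is a sequence of moves, turns the belief $2\iota+e$, for $e\in\Z$, into
$2\iota+e+2\,\mathsf{val}(u)+1$.

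If the machine halts, Eve repeats a block with $\mathsf{val}(u)=0$ and gains $1$ each time. So the game is
good. Otherwise every block loses at least $1$, by~\eqref{eq:val}. If she plays $\#$ only finitely often, the
beliefs are unbounded from below by Lemma~\ref{lem:simulation}. So the game is bad. The last claim follows from
Lemma~\ref{lem:reductions}.
\end{proof}

\subsection{Min-plus matrices}
A \emph{min-plus automaton} with $d$ states has a $d\times d$ matrix for each letter, and vectors of initial and
final weights, all over $\Z\cup\{\infty\}$. The value of a word is the least total weight of a run on it,
possibly $\infty$.

\begin{corollary}\label{cor:matrices}
The following problems are undecidable for $d=3$ and decidable for $d=2$. The number of matrices is part of the
input.
\begin{itemize}
\item[(a)] Does a given min-plus automaton with $d$ states have a word of value at least $0$?
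\item[(b)] Does a given finite set of $d\times d$ matrices over $\Z\cup\{\infty\}$ have a min-plus product all of
whose entries are positive or infinite?
\end{itemize}
\end{corollary}

After a change of sign, (b) asks whether the max-plus joint spectral radius of~\cite{dgm17} is negative.

\begin{proof}
For $d=3$, claim (a) is~\eqref{eq:val}. For (b), take the matrices of the actions on $\{1,2,3\}$ in
Theorem~\ref{thm:undec}. If the machine halts, some product maps $2\iota$ to $2\iota+1$, so a large power of it
has only positive or infinite entries. Conversely, by repeating such a product Eve would win with some credit.

For $d=2$, we build a game in which the two states form one observation and the matrices give the transitions. We
add an observable initial state $q_0$ and an observable sink with loops of weight $1$. A state that has no
transition on some action moves to this sink.

For (a), $q_0$ leads to the two states with their initial weights, and a new letter $\#$ leads back to $q_0$ with
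their final weights. The two states have priority $1$, and the others have priority $2$. Eve wins with some credit
by repeating a word of value at least $0$. If there is no such word, she either stops playing $\#$ and violates the
parity condition, or Adam makes her lose at least $1$ between any two visits to $q_0$.

For (b), $q_0$ leads to both states with weight $0$. Repeating a product as in (b) ensures positive mean payoff.
Conversely, under a finite-memory strategy ensuring positive mean payoff, all sufficiently long prefixes have
positive weight. The actions it plays while the sink is not observed then give a product as in (b). In both cases,
Theorem~\ref{thm:upper} applies.
\end{proof}

\end{document}
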